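# Sharp lower bounds on the running time of online reinforcement learning for one fixed deterministic system

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Zhao gave a bound, with no failure probability, on the time needed to learn a near-optimal policy for a deterministic system restarted from one state. We determine how far such bounds can be improved when the system stays fixed and the number $N$ of steps grows. We assume Lipschitz systems on a cube, finitely many actions, discounting, exact observations and freely chosen episode lengths. Computation is not counted. There are two explicit exponents $\lambda_0<\lambda_*$, and the following statements hold up to an arbitrarily small change of exponent. Every deterministic learner is held to the minimax loss $N^{-\lambda_0}$, at all large $N$, by a single system. A randomized learner that uses no continuity constants reaches $N^{-\lambda_*}$ infinitely often on every system, almost surely. No learner can guarantee a larger exponent. More generally, a one-machine scheduling problem decides, apart from boundary cases, which finite sets of running times and accuracies one system can make hard simultaneously.

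**Keywords** Reinforcement learning · Probably approximately correct · Lower bound · Randomization

## 1 Introduction

Online reinforcement learning in continuous state spaces is commonly analyzed by covering the space with small balls. Examples are Metric-$E^3$ [2], C-PACE [3] and, for deterministic systems, ARL [4]. The kd-CPAC algorithm of Zhu and Zhao [1] needs no continuity constants, and its stated guarantee has no failure probability. Their Theorem 2 bounds the running time when all episodes start from the same state.

Several works address the limits of such bounds. Yang et al. [5] prove upper and lower regret bounds for finite horizons. Optimistic planning [6, 7] has rates governed by the branching of near-optimal action sequences. Belomestny [8] determines the cost of estimating the value at one state of a nonexpansive two-action system, up to constant factors in the exponent.

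A minimax lower bound may use a different system for each running time. A user, however, has one plant and learns it more and more accurately. Lower bounds for a fixed instance are known in statistical learning [9] and in the asymptotic setting of information-based complexity [10]. They typically hold along a subsequence, which leaves room for much faster learning at other times.

In this paper, we ask what one system can enforce at all times. Let $n$ be the state dimension, $K$ the number of actions, $\gamma$ the discount factor and $\beta$ the Lipschitz constant of the transitions. Put $\theta=1$ if $\gamma\beta\le1$ and $\theta=\log_\beta(1/\gamma)$ otherwise. Define

$$h=\log_K\frac1\gamma,\qquad \mu=\max\Big\{\frac\theta n,\ \log_K\frac1\beta\Big\},\qquad \rho=\frac\mu h,$$

$$\lambda_0=h+\mu,\qquad \lambda_*=\big(\sqrt h+\sqrt{h+\mu}\big)^2. \tag{1}$$

In the model of Sect. 2, the contributions are as follows.

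1. Against a deterministic learner, the exponent that one system can enforce at all large running times is $\lambda_0$.
2. Against randomized learners it is $\lambda_*$, although their minimax exponent is also $\lambda_0$. So a guarantee without failure probability has a polynomial price that minimax analysis does not show.
3. Simultaneous hardness at finitely many running times is characterized, apart from boundary cases, by a scheduling problem. A hard system sometimes has to put its more difficult search *before* its easier one along the trajectory.

To our knowledge, these fixed-system exponents and the characterization are new. They concern the running time with restarts, and we make no claim about the policy-mistake count.

Section 2 formulates the problem, and Sect. 3 describes how samples are stored. Section 4 presents the algorithm, the hard systems and the results, which are proved in Sect. 5. Examples and a conclusion follow.

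## 2 Formulation of online reinforcement learning

The state space is $S=[0,1]^n$ with the maximum norm, where $n\ge1$. The action set is $A=\{0,\dots,K-1\}$ with $K\ge2$, and $0<\gamma<1$. A system consists of a transition function $F:S\times A\to S$, a reward function $R:S\times A\to[0,1-\gamma]$ and an initial state $s_0$.

**Assumption 1** *(Continuity)* [1, 4] For all $s,s'\in S$ and $a\in A$,
$$|R(s,a)-R(s',a)|\le\alpha\|s-s'\|,\qquad \|F(s,a)-F(s',a)\|\le\beta\|s-s'\|.$$

We fix arbitrary $\alpha,\beta>0$ and write $\mathcal M$ for the class of these systems. Constants may depend on $n,K,\gamma,\alpha,\beta$.

Actions $a_1,a_2,\dots$ produce states $s_t=F(s_{t-1},a_t)$ and the return $\sum_{t\ge0}\gamma^tR(s_t,a_{t+1})$. The optimal return is $V(s_0)$. The *loss* of an action sequence or policy is $V(s_0)$ minus its return from $s_0$.

A *learner* observes states and rewards exactly and may restart from $s_0$ whenever it wishes. After its $N$-th step, counted over all episodes, it names a possibly non-stationary policy $\{\pi_t:S\to A\}_{t\ge0}$. The loss of that policy is $\varepsilon_N$. Our algorithm uses only $n,K,\gamma$, while the lower bounds also cover learners that know $\alpha,\beta$.

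A *word* is a finite action sequence. To *execute* a word $w$ is to play it in one episode. Let $s(w)$ be its final state, let $J(w)$ be the discounted sum of its $|w|$ rewards, and put
$$\Delta(w)=V(s_0)-J(w).$$
Any policy that begins with $w$ has loss at most $\Delta(w)$. For every $L$, some word of length $L$ has $\Delta\le\gamma^L$.

## 3 Cells for the storage of samples

Fix a length $L$ and partition $S$ into cubic cells of side $\delta=2^{-j}$. For each $x<L$, *layer* $x$ stores at most one word of length $x$ per cell. The final state of that word *represents* the cell in the layer.

To *insert* an executed word $u$, do nothing if $|u|=L$ or the cell of $s(u)$ is already occupied in layer $|u|$. Otherwise store $u$, then execute and insert $ua$ for every $a\in A$. Each stored word accounts for $K$ episodes.

Suppose $u$ has been inserted and $w=w_1\cdots w_L$ extends it. Let $\hat s_{|u|}$ represent the cell of $s(u)$, and let $\hat s_{i+1}$ represent the cell of $F(\hat s_i,w_{i+1})$ in layer $i+1$. The stored samples determine the prediction
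$$\hat J_u(w)=J(u)+\sum_{i=|u|}^{L-1}\gamma^iR(\hat s_i,w_{i+1}).$$

**Lemma 1** *Let $0<\rho'<\rho$. For every large integer $m$ there is $j\le m^2$ such that, for all $L$ and all systems in $\mathcal M$, each layer stores at most $K^m$ words and*
$$|\hat J_u(w)-J(w)|\le\tfrac12(1-\gamma)\gamma^{|u|+r},\qquad r=\lceil\rho'm\rceil.$$

## 4 Pruned search algorithm and hard systems

### 4.1 Pruned action tree

A search of limited width fails only when it meets many nearly optimal prefixes. In that case most prefixes can be deleted at random without losing all the good ones.

**Definition 1** *(Cut)* A cut is an interval $(x-m,x]$ with integers $1\le m\le x\le L$. Let $\mathcal I$ be a list of cuts. For every cut in the list and every word whose length lies in that cut, toss an independent coin with success probability $1/K$. The set $W(\mathcal I)$ consists of the words of length $L$ all of whose prefixes win all their tosses.

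**Lemma 2**

(a) *Given $K^m$ distinct words of length $x$, at least one survives the coins of a single cut $(x-m,x]$ with probability at least $1/(m+1)$.*

(b) *If $W(\mathcal I)$ is nonempty with probability at least $p$, then for every integer $y\le L$ the cuts ending at or before $y$ have total length at most $y+\log_K(1/p)$.*

### 4.2 Data-based beam search

A *trial* with parameters $(L,j,\mathcal I,m)$ starts with empty storage, draws $W=W(\mathcal I)$ and keeps the empty word. If $W$ is nonempty, it does the following for $x=1,\dots,L$.

1. The candidates are the one-letter extensions of kept words that are prefixes of words in $W$. Execute and insert every candidate.
2. Give candidate $u$ the score $\max\{\hat J_u(w):w\in W\text{ extends }u\}$. Execute a word $w$ attaining the highest score.
3. Keep the $K^m$ candidates with the highest scores, or all of them if there are fewer.

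Ties are broken by a fixed rule. A trial is aborted if it needs more than $3L^2K^{m+1}$ steps.

**Lemma 3** *Let $m,j,r$ be as in Lemma 1. Suppose $W$ contains a word with $\Delta\le\gamma^t$, where $t$ is an integer. Then one of the following holds.*

1. *The trial executes a word with $\Delta\le2\gamma^t$.*
2. *For some $x$ with $m\le x\le L$ and $x+r<t$, the words of $W$ with $\Delta\le\gamma^{x+r}$ have at least $K^m$ distinct prefixes of length $x$.*

**Algorithm 1** *(Pruned search)* Run rounds $m=2,3,\dots$. In round $m$, go through all $L\le m^2$, all $j\le m^2$ and all lists $\mathcal I$ of at most $\ln m$ cuts. For each choice, run $\lceil m^{\ln m}\rceil$ independent trials $(L,j,\mathcal I,m)$. After every step, name a policy that begins with the executed word of largest $J$.

The *deterministic version* uses only the empty list. In both versions, round $m$ ends within
$$K^me^{O(\ln^2m)}=K^{m+o(m)}\quad\text{total steps}. \tag{2}$$

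### 4.3 Hidden tests

**Definition 2** *(Test)* Test $k$ consists of a window $(X_k-\ell_k,X_k]$, with integers $1\le\ell_k\le X_k$, and a set $B_k\subseteq A^{\ell_k}$. An action sequence *passes* it if its letters in the window form a word of $B_k$. The *question about $B_k$ at time $i\ge\ell_k$* is whether $a_{i-\ell_k+1}\cdots a_i\in B_k$.

A *template* declares some times free and prescribes the actions at all other times. Sequences that obey it are *admissible*. Let $f_k$ be the number of free times in window $k$.

**Lemma 4** *For every $\eta\in(0,1)$ there are a template and a constant $c$ with the following properties. Fix any finite or infinite sequence of windows. Then $f_k\ge(1-\eta)\ell_k-cX_k^{2/3}$, and every choice of the sets $B_k$ defines a system in $\mathcal M$ such that:*

(a) *If some admissible sequence passes all tests, then every action sequence that fails test $k$ has loss at least*
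$$G_k=\gamma^{\,X_k+(\rho+\eta)\ell_k+c(k+X_k^{2/3})}.$$

(b) *A rule independent of the sets $B_k$ gives $s_t$ and $R(s_t,\cdot)$ from $a_1,\dots,a_t$ and the answers to the questions at times $i\le t$. For $s_t$, the only question needed about $B_k$ is the one at time $X_k$.*

Thus one learning step asks at most one new question about each $B_k$. So does following a named policy forever.

For disjoint windows, draw an admissible sequence with independent uniform free letters. Let $B_k$ contain only the word of this sequence in window $k$, called *password* $k$. The result is a *random password system*.

**Lemma 5** *On a random password system, every learner satisfies, for all $k$ and $N$,*
$$\Pr\Big(\min_{N'\le N}\varepsilon_{N'}<G_k\Big)\le2NK^{-f_k}.$$

### 4.4 Schedules

A password of length $\ell$ ending at time $X$ takes about $K^\ell$ steps to find and is worth about $\gamma^{X+\rho\ell}$. Different passwords compete for the early part of the trajectory, like jobs on one machine.

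**Definition 3** *(Target and schedule)* A target is a pair $(b,z)$ of positive reals. A learner *meets* it at the integer scale $M$ if $\varepsilon_N\le\gamma^{zM}$ for $N=\lfloor K^{bM}\rfloor$.

A schedule is a finite sequence of positive real job lengths $\ell_k$, with completion times $X_k=\ell_1+\dots+\ell_k$. It *blocks* $(b,z)$ if some job satisfies
$$\ell_k\ge b,\qquad X_k+\rho\ell_k\le z.$$
It blocks the target *strictly* if both inequalities are strict.

**Lemma 6** *For every $0<\Lambda<(1+\sqrt{1+\rho})^2$ there are finitely many targets $(b,\Lambda b)$, with $b\ge1$, such that no schedule blocks them all.*

### 4.5 Main theorems

All three theorems concern the model of Sect. 2, with the exponents (1).

**Theorem 1** *(Deterministic learners)*

(a) *For every deterministic learner and every $\lambda>\lambda_0$, there is a system in $\mathcal M$ on which $\varepsilon_N\ge N^{-\lambda}$ for all large $N$.*

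(b) *For every $\lambda<\lambda_0$, the deterministic version of Algorithm 1 has $\varepsilon_N\le N^{-\lambda}$ for all large $N$, uniformly over $\mathcal M$.*

Part (a) covers kd-CPAC with any deterministic rules for breaking ties and refining its parameters.

**Theorem 2** *(Simultaneous hardness)* *Let $\mathcal P$ be a nonempty finite set of targets.*

(a) *Suppose some schedule strictly blocks every target in $\mathcal P$. Then for all large $M$ there is a distribution on $\mathcal M$ under which every learner, randomized or not, misses all the targets with probability $1-e^{-\Omega(M)}$.*

(b) *Suppose no schedule blocks every target in $\mathcal P$. Then for all large $M$ and every system in $\mathcal M$, Algorithm 1 meets at least one target with probability at least $1-e^{-M}$.*

Only boundary cases remain: blocking becomes strict after an arbitrarily small decrease of each $b$ and increase of each $z$. A single target $(1,z)$ can be strictly blocked exactly when $z>1+\rho$. Hence $h(1+\rho)=\lambda_0$ is also the minimax exponent of randomized learners.

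**Theorem 3** *(Randomized learners)*

(a) *For every $\lambda>\lambda_*$ there is a distribution on $\mathcal M$ under which every learner almost surely has $\varepsilon_N\ge N^{-\lambda}$ for all large $N$.*

(b) *For every $0<\lambda<\lambda_*$ there is $C$ such that, for all large $M$ and every system in $\mathcal M$, Algorithm 1 satisfies*
$$\Pr\big(\varepsilon_N\le N^{-\lambda}\text{ for some }N\in[K^M,K^{CM}]\big)\ge1-e^{-M}.$$
*In particular, on every system it almost surely has $\varepsilon_N\le N^{-\lambda}$ infinitely often.*

## 5 Theoretical proof

We begin with the lemmas about the algorithm.

*Proof (Lemma 1)* Put $D=\theta/\mu$. We claim that the reachable states of a layer meet at most $C\delta^{-D}$ cells. If $\beta\ge K^{-1/n}$, then $D=n$ and this is clear.

Otherwise $D=\ln K/\ln(1/\beta)$. Let $i=\lceil\ln\delta/\ln\beta\rceil$. States reached with the same last $i$ actions are within $\beta^i\le\delta$ of each other, and layers before $i$ have fewer than $K^i$ reachable states. So at most $3^nK^i\le3^nK\delta^{-D}$ cells are met.

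Choose the largest $j$ with $C2^{jD}\le K^m$. Then $j=O(m)$ and $\delta=O(K^{-m/D})$.

The true and predicted states are within $\delta$ at time $|u|$. At each later step their distance is multiplied by at most $\beta$ and increased by at most $\delta$. Take $0<\theta'<\theta$, so that $\gamma\max(1,\beta)^{\theta'}<1$. Since $\min(1,y)\le y^{\theta'}$, the prediction error is at most
$$\gamma^{|u|}\sum_{i\ge0}\gamma^i\big(\alpha\delta(i+1)\max(1,\beta)^i\big)^{\theta'}=O\big(\gamma^{|u|}\delta^{\theta'}\big).$$
Because $K^{-\mu}=\gamma^\rho$, we have $\delta^{\theta'}=O(\gamma^{m\rho\theta'/\theta})$. Choosing $\theta'$ with $\rho\theta'/\theta>\rho'$ finishes the proof. □

*Proof (Lemma 2)* Part (a) is the usual second-moment argument for percolation on trees, as in Lyons [11]. Let $Z$ count the survivors, so $\mathbb EZ=1$. For two of the words, let $i$ be the smaller of $m$ and the number of letters after their longest common prefix. Both survive with probability $K^{-m-i}$. A given word has at most $K^i$ partners with a given $i$. Thus $\mathbb EZ^2\le m+1$, and $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(m+1)$.

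For (b), let $T$ be the total length in question. The expected number of words of length $y$ that survive those cuts is $K^{y-T}$. Hence $p\le K^{y-T}$. □

*Proof (Lemma 3)* Candidates and insertions each use at most $LK^{m+1}$ episodes, and step 2 uses $L$ more. So the trial is not aborted.

Take $w\in W$ with $\Delta(w)\le\gamma^t$. If all its proper prefixes are kept, then $w$ is executed. Otherwise its prefix of some length $x$ is a discarded candidate. There are then more than $K^m$ candidates, so $x>m$.

Each of the $K^m$ kept candidates scores at least as well as this prefix. By Lemma 1, a word attaining its score has
$$\Delta\le\gamma^t+(1-\gamma)\gamma^{x+r}.$$
If $x+r\ge t$, the word executed in step 2 has $\Delta\le2\gamma^t$. If $x+r\le t-1$, the right side is at most $\gamma^{x+r}$, which gives the second alternative. □

Next we construct the hard systems. We use McShane's theorem [12]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied coordinatewise and followed by clipping, it allows us to define $F$ and $R$ on a subset of $S$ only. Below, $e_1,\dots,e_n$ are the coordinate vectors.

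*Proof (Lemma 4, case $\gamma\beta\le1$)* The state will record past actions. A contracting system forgets the time, so the actions themselves must carry a clock.

*Transitions.* Let $\sigma=\gamma^{\rho+\eta}$. Since $\gamma^\rho=\min(\beta,K^{-1/n})$, we have $\sigma<\beta$ and $K\sigma^n<1$. Put $\kappa=(1-\sigma)/(K-1)$ and
$$F(s,a)=\big(\sigma s^{(n)}+\kappa a,\ \sigma s^{(1)},\dots,\sigma s^{(n-1)}\big).$$
This is a $\sigma$-Lipschitz self-map of $S$. A similar cyclic recording of actions is used in [8].

A history $\omega=(\omega_0,\omega_1,\dots)$, written with the latest action first, corresponds to the state
$$\kappa\sum_{i\ge0}\sigma^i\omega_i\,e_{1+(i\bmod n)},$$
and $F$ adds the new action to the history. Histories that first differ at index $i$ give states at distance at least $c_0\sigma^i$, where $c_0=\kappa(1-K\sigma^n)/(1-\sigma^n)>0$. So on these states, the indicator of an event determined by the last $w$ actions is $(\sigma^{-w}/c_0)$-Lipschitz.

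*Template.* Choose an integer $g\ge1/\eta$. For $j\ge0$, define the marker $H_j=1\,0^{g+j}\,1$ and the time $\tau_j=(g+3)j^3$. In chronological order, the initial history is $\cdots111H_0$.

For each $j\ge1$, the template prescribes $H_j$ to end at time $\tau_j$. These blocks are disjoint. It prescribes the action $1$ at every remaining multiple of $g$, and leaves the other times free. Markers occupy $O(X^{2/3})$ of the first $X$ times, which gives the bound on $f_k$. An admissible sequence contains no further markers, because its other runs of zeros are shorter than $g$.

*Rewards.* Call an occurrence of $H_j$ *linked* if $j\ge1$ and an occurrence of $H_{j-1}$ ended exactly $\tau_j-\tau_{j-1}$ steps before it ends. Whether an unlinked $H_j$ has just ended is determined by the last $w_j=4(g+3)(j+1)^2$ actions. Whenever this happens, charge the fee
$$\varphi_j=c_12^{-j}\sigma^{w_j}.$$

Let $j_k$ be the largest $j$ with $\tau_j\le X_k-\ell_k$. Pay the bonus
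$$\psi_k=2^{-k}\sigma^{\ell_k}\varphi_{j_k+1}$$
whenever $H_{j_k}$ ended exactly $X_k-\tau_{j_k}$ steps ago and the last $\ell_k$ actions form a word of $B_k$. This event is determined by the last $\ell_k+w_{j_k+1}$ actions.

The reward is $(1-\gamma)/2$ plus bonuses minus fees. The variable part has size at most $3c_1$ and Lipschitz constant at most $3c_1/c_0$. For small $c_1$, the system lies in $\mathcal M$. No marker ends before time $0$, and the states do not depend on the sets $B_k$, so (b) holds.

*Loss.* Along any action sequence, the links divide the marker occurrences into chains, each starting with an unlinked marker. Assign each bonus to the chain of the marker that triggers it.

A chain that starts with $H_j$ at time $t$ pays $\gamma^t\varphi_j$. It collects bonus $k$ at most once, and only if $j_k\ge j$. Its discounted bonuses therefore total at most $\gamma^t\sum_k2^{-k}\varphi_j\le\gamma^t\varphi_j$. So additional chains never increase the return.

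The chain starting at time $0$ is always present. It can collect bonus $k$ only at time $X_k$, by passing test $k$. An admissible sequence that passes all tests has only this chain and collects every bonus. Hence failing test $k$ loses at least $\gamma^{X_k}\psi_k$. Since $j_k=O(X_k^{1/3})$, this is at least $G_k$ for a suitable $c$. □

*Proof (Lemma 4, case $\gamma\beta>1$)* Now all times are free, and $\rho=\ln K/(n\ln\beta)$. Passing a test will cause a tiny displacement, which the dynamics amplify while they continue to record actions.

Choose an even $P\ge4$ and positive integers $g,u,v$ with
$$K^g\le(P^n/2)^u,\qquad(2P)^{v+1}\le\beta^g,\qquad u/v\le\rho+\eta.$$
This is possible because, as $g\to\infty$, the best ratio $u/v$ tends to $\frac{\ln K}{\ln\beta}\cdot\frac{\ln(2P)}{\ln(P^n/2)}$, which tends to $\rho$ as $P\to\infty$.

*Tapes.* A tape is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of symbols in $\{0,\dots,P-1\}^n$. Read each symbol as a pair: a datum with $P^n/2$ values and a binary flag. Put
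$$E(\omega)=\sum_{i\ge1}2\omega_i(2P)^{-i}\in S.$$
If two tapes first differ at position $i$, summing the geometric tail gives
$$(2P)^{-i}\le\|E(\omega)-E(\omega')\|\le(2P)^{1-i}. \tag{3}$$

Group the actions into blocks of $g$, and encode each block by $u$ data. At the end of block $j_k=\lceil X_k/g\rceil$, window $k$ lies in the last $d_k=\min(j_k,\lceil\ell_k/g\rceil+1)$ blocks. Successively choose integers $p_k\in[ud_k/v,\ ud_k/v+k]$ so that the numbers $j_k+p_k$ are distinct.

At the end of block $j$, update the tape as follows.

1. Move the data $u$ positions away from the front and write the new block in the first $u$ positions.
2. Move the flags $v$ positions toward the front, discarding the first $v$.
3. For each $k$ with $j_k=j$, raise the flag at position $1+vp_k$ if the first $ud_k$ data encode blocks that pass test $k$.

Suppose two tapes first differ at position $i$ and receive the same block. After steps 1 and 2, they agree before position $i-v$. Step 3 can treat them differently only if $i+u\le ud_k\le vp_k$, and it then acts beyond position $i$. By (3), the update is Lipschitz in $E(\omega)$ with constant $(2P)^{v+1}\le\beta^g$.

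*Single steps.* Let $c_2=(K\beta)^{-g}/2$. When $i<g$ actions $a'_1,\dots,a'_i$ of the current block have been played, represent them and the tape by
$$y=\sum_{l=1}^ia'_lK^{-l}e_1+c_2\beta^iE(\omega)\in S.$$
For two such points with the same $i$, let $U$ be the difference of the first terms and $Z$ the difference of the second terms. Either $U=0$ or $\|U\|\ge K^{-g}\ge2\|Z\|$. So the representation is injective, and $\|Z\|\le\|U+Z\|$.

If $i<g-1$, a common action changes the difference to $U+\beta Z$, whose norm is at most $\beta\|U+Z\|$. If $i=g-1$, the next point is $c_2E$ of the updated tape. For $U=0$, the distance grows by a factor of at most $\beta^g/\beta^{g-1}=\beta$. For $U\ne0$, the old distance is at least $K^{-g}/2$ and the new one is at most $c_2$. Hence every step is $\beta$-Lipschitz in $y$.

*Clock.* Let $\zeta=(\beta-1)/(\beta+1)$. Define the state at time $t$ as
$$s=\frac{e_1}{t+2}+\frac{\zeta y}{(t+3)^2}\in S.$$
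For $t<t'$, put $d=\frac1{t+2}-\frac1{t'+2}\ge(t+3)^{-2}$. States at these two times are at distance at least $(1-\zeta)d$. Their successors are at distance at most $(1+\zeta)d=\beta(1-\zeta)d$. For equal times, the preceding paragraph applies. We have thus defined one time-independent $\beta$-Lipschitz transition function.

*Rewards and loss.* Start from a fixed tape with all flags down. Pay $c_3/(t+3)^2$ if $g$ divides $t$ and the first flag is raised, and pay zero otherwise. By (3) and the clock estimate, states with different rewards are at distance at least a constant times $(t+3)^{-2}$, where $t$ is the smaller of their times. For small $c_3$, the system lies in $\mathcal M$.

The flag of test $k$ reaches the front at time
$$T_k=g(j_k+p_k)\le X_k+(\rho+\eta)\ell_k+O(k),$$
and these times are distinct. So the return is the sum of $c_3\gamma^{T_k}/(T_k+3)^2$ over the tests passed. This gives (a). Part (b) holds by construction. □

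*Proof (Lemma 5)* Fix the learner's random seed and all passwords except the $k$-th. Simulate its first $N$ steps and the $N$ named policies, answering "no" to every question about $B_k$. At most $2N$ words are asked about. The password is uniform on $K^{f_k}$ words, so it is among them with probability at most $2NK^{-f_k}$. If it is not, the simulation is the true run. All $N$ policies then fail test $k$, and Lemma 4(a) applies. □

The last lemma measures the time occupied by the jobs on a logarithmic scale.

*Proof (Lemma 6)* Choose $\Lambda_1$, $\Lambda_2$ and $c\in(0,1)$ with
$$\max(1,\Lambda)<\Lambda_1<\Lambda_2=\big(1+\sqrt{1+\rho-c}\big)^2.$$
Choose an integer $I$ with $(\Lambda_2/\Lambda_1)^I>1+\Lambda_1/c$. Let $q=\Lambda_1/\Lambda$ and use the targets with $b=1,q,\dots,q^{I'}$, where $q^{I'}>\Lambda_1^I$. Suppose a schedule blocks them all.

Put $y_0=\Lambda q^{I'}$. Given $y_{i-1}\in(\Lambda,y_0]$, take the largest target value $b$ with $\Lambda b<y_{i-1}$. Then $b\ge y_{i-1}/\Lambda_1$. Choose a job $(\ell,X)$ that blocks this target and put $y_i=X+\rho\ell$. We have
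$$y_{i-1}/\Lambda_1\le\ell\le y_i<y_{i-1}.$$
The selection can therefore be made for $i=1,\dots,I$. The chosen jobs are distinct, so their intervals $(X-\ell,X]$ are disjoint subsets of $(0,y_0]$.

Let $a=cy_I/\Lambda_1$, so that $a\le c\ell$ for every chosen job. For the $i$-th one, put $\xi=X/\ell-1+c>0$. The Cauchy–Schwarz inequality gives
$$\frac{X+a}{X-\ell+a}\cdot\frac{y_i}{\ell}\ge\Big(1+\frac1\xi\Big)(\xi+1+\rho-c)\ge\Lambda_2.$$
Consequently,
$$\frac{X+a}{X-\ell+a}\ge\frac{\Lambda_2}{\Lambda_1}\cdot\frac{y_{i-1}}{y_i}.$$
By disjointness, the product of the left sides is at most $(y_0+a)/a$. Hence
$$(\Lambda_2/\Lambda_1)^I\le y_I/a+y_I/y_0\le\Lambda_1/c+1,$$
contrary to the choice of $I$. □

Finally, we prove the theorems.

*Proof (Theorem 1)* (a) Use Lemma 4 with $X_k=\ell_k=k^2$, and put $N_k=\lfloor K^{f_k}/(4k^2)\rfloor$. Simulate the learner in stages. Stage $N$ consists of its $N$-th step and the whole trajectory of its $N$-th policy.

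In the stages $N\le N_k$, answer "no" to every question about $B_k$. Then define $B_k$ as the set of words not yet asked about, and answer all later questions truthfully. Every answer agrees with the final sets, so the simulation is the true run on the resulting system.

The set $B_k$ omits at most $2N_k$ words. A uniformly random admissible sequence thus fails some test with probability at most $\sum_k1/(2k^2)<1$. So Lemma 4(a) applies, and $\varepsilon_N\ge G_k$ for all $N\le N_k$.

For large $N$, take the least $k$ with $N\le N_k$. Then $N>N_{k-1}$ gives $\log_KN\ge(1-\eta-o(1))k^2$. Therefore
$$\varepsilon_N\ge\gamma^{(1+\rho+\eta+o(1))k^2}\ge N^{-h(1+\rho+\eta)/(1-\eta)-o(1)}.$$
A sufficiently small $\eta$ proves (a).

(b) Apply Lemma 3 with the empty list and $L=t=m+r$. The second alternative is impossible. After round $m$, the loss is thus at most $2\gamma^{(1+\rho')m}$. Use (2) and take $\rho'$ close to $\rho$. □

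*Proof (Theorem 2)* (a) Choose $\eta$ so that every target and its blocking job satisfy $(1-\eta)\ell_k>b$ and $X_k+(\rho+\eta)\ell_k<z$. Take the random password system with consecutive windows of lengths $\lceil\ell_kM\rceil$. For large $M$, we have $G_k>\gamma^{zM}$ and $f_k-bM=\Omega(M)$. Lemma 5 and a union bound give the claim.

(b) There is a small $\eta>0$ for which no schedule has, for every target, a job with
$$\ell_k\ge b-\eta,\qquad X_k+(\rho-\eta)\ell_k\le z+2\eta. \tag{4}$$
To see this, suppose such schedules exist as $\eta\to0$. After unused jobs are deleted, they have at most $|\mathcal P|$ jobs, with lengths in a fixed compact subset of $(0,\infty)$. A subsequential limit would block all targets.

Fix such an $\eta$, smaller than $\rho$ and every $b$, and put $\rho'=\rho-\eta$. Associate with each target the integers
$$m=\lceil(b-\eta)M\rceil,\qquad t=\lceil(z+\eta)M\rceil,$$
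and the values $j,r$ of Lemma 1. Let $L$ be the largest $t$, and put $p_i=(2L(L+1))^{-i}$. Say that a cut $(x-m',x]$ *explains* the target if $m'\ge m$ and $x+\rho'm'\le t$.

Fix a system. We construct lists $\mathcal I_i$ of $i$ cuts and integers $y_i$ such that:

- with probability at least $p_i$, the set $W(\mathcal I_i)$ contains a word with $\Delta\le\gamma^{y_i}$;
- every target with $t>y_i$ is explained by a cut in $\mathcal I_i$.

Begin with the empty list and $y_0=L$. If some target has $t\le y_i$, choose one with the largest $m$ and consider the trial $(L,j,\mathcal I_i,m)$. By Lemma 3, there are two cases.

*Case 1.* The trial executes a word with $\Delta\le2\gamma^t$ with probability at least $p_i/2$. We then stop.

*Case 2.* For some fixed $x$, the second alternative of Lemma 3 has probability at least $p_i/(2L)$. Append the cut $(x-m,x]$ and put $y_{i+1}=x+r<t$.

In Case 2, the new coins are independent of the old ones and concern only prefixes of length at most $x$. So Lemma 2(a), applied conditionally on $W(\mathcal I_i)$, gives the first property with $p_{i+1}$. Since $m$ was largest, the new cut explains every target whose $t$ lies in $(y_{i+1},y_i]$. This gives the second property. The chosen target is among those explained, so Case 2 occurs at most $|\mathcal P|$ times.

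Suppose Case 1 never occurs. Then the final list explains all targets. Sort its cuts by their right endpoints, and turn a cut of length $m'$ into a job of length $m'/M$. By Lemma 2(b), the job of a cut ending at $x$ is completed by time $(x+O(\ln M))/M$. For large $M$, this schedule satisfies (4) for every target, a contradiction.

So Case 1 occurs. For large $M$, Algorithm 1 runs that trial at least $m^{\ln m}$ times in round $m$. Each run succeeds with probability $M^{-O(1)}$, so all of them fail with probability at most $e^{-M}$. By (2), the round ends before step $\lfloor K^{bM}\rfloor$. Since $2\gamma^t\le\gamma^{zM}$, the target is met. None of the thresholds on $M$ depends on the system. □

*Proof (Theorem 3)* (a) Let $q=1+(1+\rho)^{-1/2}$. Take the random password system with consecutive windows of lengths $\ell_k=\lceil q^k\rceil$, and put $N_k=\lfloor K^{f_k}/k^2\rfloor$. By Lemma 5 and the Borel–Cantelli lemma, almost surely $\varepsilon_N\ge G_k$ for all large $k$ and all $N\le N_k$.

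For large $N$, take the least $k$ with $N\le N_k$. Then
$$\log_KN\ge(1-\eta-o(1))q^{k-1},\qquad \log_\gamma G_k=\Big(\frac q{q-1}+\rho+\eta+o(1)\Big)q^k.$$
Our choice of $q$ gives
$$\frac{q^2}{q-1}+q\rho=\big(1+\sqrt{1+\rho}\big)^2=\frac{\lambda_*}h.$$
Hence $\varepsilon_N\ge N^{-(\lambda_*+hq\eta)/(1-\eta)-o(1)}$, and a small $\eta$ proves (a).

(b) Take the targets of Lemma 6 with $\Lambda=\lambda/h$, and let $C$ be their largest $b$. Meeting one of them gives $\varepsilon_N\le K^{-\lambda bM}\le N^{-\lambda}$ at $N=\lfloor K^{bM}\rfloor$. Theorem 2(b) gives the probability bound, and the Borel–Cantelli lemma gives the last assertion. □

## 6 Examples

### 6.1 Size of the exponents

For $\gamma\beta\ne1$, the bound stated in [1, Theorem 2] is of order $\varepsilon^{-n/\theta-1}$ episodes at accuracy $\varepsilon$. With episodes of logarithmic length, this corresponds to the exponent $\theta/(n+\theta)$. Table 1 compares it with (1). The triples $(n,K,\gamma)$ come from the simulations in [1]. The values of $\beta$ are illustrative and are not estimates for those plants.

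**Table 1** Exponents $\lambda$ in the loss $N^{-\lambda}$

| $n$ | $K$ | $\gamma$ | $\beta$ | Stated in [1] | $\lambda_0$ | $\lambda_*$ |
|---|---|---|---|---|---|---|
| 2 | 2 | 0.95 | 1 | 0.333 | 0.574 | 1.060 |
| 2 | 2 | 0.95 | 1.1 | 0.212 | 0.343 | 0.736 |
| 2 | 3 | 0.98 | 1 | 0.333 | 0.518 | 0.732 |
| 4 | 2 | 0.95 | 1 | 0.200 | 0.324 | 0.708 |

### 6.2 Two running times

Consider two targets with $b_1<b_2$ and $z_1<z_2$. A minimal blocking schedule has one job, or two jobs in either order. So both targets can be blocked exactly when one of the following holds:

- (A) $z_1\ge(1+\rho)b_2$;
- (B) $z_1\ge(1+\rho)b_1$ and $z_2\ge b_1+(1+\rho)b_2$;
- (C) $z_1\ge b_2+(1+\rho)b_1$ and $z_2\ge(1+\rho)b_2$.

All three fail when each $z_i$ is slightly larger than its minimax value $(1+\rho)b_i$. On every system, therefore, Algorithm 1 beats the minimax rate by a polynomial factor at one of the two running times, with high probability.

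Alternative (C) is needed. Take $n=1$, $K=4$, $\gamma=1/2$ and $\beta=1$, so that $\rho=2$. The schedule $(4.1,\,1.1)$ strictly blocks the targets $(1,\,7.5)$ and $(4,\,12.5)$, while (A) and (B) fail. Here the longer password must come first. This reversal is due to generalization across states: if one sets $\rho=0$, then (C) implies (A).

## 7 Conclusion

For deterministic Lipschitz systems with restarts and exact observations, the running-time exponent of [1] can be raised to $\lambda_0$ without knowledge of the continuity constants. A deterministic learner cannot guarantee more, even along a subsequence of running times. Randomization raises the subsequence exponent to exactly $\lambda_*$, and schedules describe the trade-off among finitely many running times.

Algorithm 1 is economical only in samples, since its scores may require a search over exponentially many words. It also does not certify at which times it is ahead of the minimax rate. We leave open whether $\lambda_*$ can be reached with computation nearly linear in $N$.

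## References

1. Zhu Y, Zhao D (2015) A data-based online reinforcement learning algorithm satisfying probably approximately correct principle. Neural Comput Appl 26:775–787
2. Kakade S, Kearns MJ, Langford J (2003) Exploration in metric state spaces. In: International conference on machine learning, pp 306–312
3. Pazis J, Parr R (2013) PAC optimal exploration in continuous space Markov decision processes. In: AAAI conference on artificial intelligence
4. Bernstein A, Shimkin N (2010) Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. Mach Learn 81(3):359–397
5. Yang LF, Ni C, Wang M (2019) Learning to control in metric space with optimal regret. arXiv:1905.01576
6. Hren JF, Munos R (2008) Optimistic planning of deterministic systems. In: European workshop on reinforcement learning, pp 151–164
7. Bartlett PL, Gabillon V, Healey J, Valko M (2019) Scale-free adaptive planning for deterministic dynamics & discounted rewards. In: International conference on machine learning. arXiv:2604.18312
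8. Belomestny D (2026) The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076
9. Antos A, Lugosi G (1998) Strong minimax lower bounds for learning. Mach Learn 30:31–56
10. Traub JF, Wasilkowski GW, Woźniakowski H (1988) Information-based complexity. Academic Press, New York
11. Lyons R (1990) Random walks and percolation on trees. Ann Probab 18(3):931–958
12. McShane EJ (1934) Extension of range of functions. Bull Am Math Soc 40:837–842
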